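# On the Bayes optimality of posterior quantiles in general bandit models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayes risk minimization in multi-armed bandits when the reward distributions have no prescribed form. The Bayes-UCB⁺ policy draws the arm with the largest posterior quantile of order $1-N_a(t)/(t\log^c(8t))$, and does not use the horizon $T$. We prove that its Bayes risk exceeds that of the exact Bayesian solution, which is of order $\log^2T$ in the usual models, by at most $O(\log T\log\log T)$. This holds for every prior, parametric or not, under which the arms are independent, the variances are bounded, and the means are sub-Gaussian with bounded densities. For the same priors, the Bayes risk of Thompson Sampling is at most twice the optimal one, up to $o(\log^2T)$, and the factor two cannot be improved.

## 1 Introduction

In a Bayesian multi-armed bandit model, $K\ge2$ distributions $\nu_1,\dots,\nu_K$ on $\mathbb R$ are drawn from a prior $\Pi$. Given these distributions, the rewards $(Y_{a,s})$ are independent and $Y_{a,s}$ has law $\nu_a$. At round $t$ an agent selects an arm $A_t$, using past observations and possibly an independent randomization, and receives the next reward of that arm. Let $\mu_a$ be the mean of $\nu_a$, let $\mu^*=\max_a\mu_a$, and let $N_a(t)$ count the draws of arm $a$ in the first $t$ rounds. The *Bayes risk* of a strategy $\mathcal A$ and the minimal Bayes risk are
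$$\mathcal R(T,\mathcal A)=\sum_{a=1}^K\mathbb E\big[(\mu^*-\mu_a)N_a(T)\big],\qquad \mathcal R^*(T)=\inf_{\mathcal A}\mathcal R(T,\mathcal A).\tag{1}$$

The optimal strategy solves a dynamic program that is out of reach except in small examples, and the Gittins index theorem does not apply to a finite horizon [3]. Lai [12] determined the growth of $\mathcal R^*(T)$ in one-parameter exponential families with a compact parameter set and a regular prior density. There $\mathcal R^*(T)$ is equivalent to an explicit multiple of $\log^2T$, which is attained by a confidence bound rule that uses the horizon.

Kaufmann [9] extended Lai's lower bound to non-compact parameter sets. She also proved that a version of Bayes-UCB [10], whose indices are posterior quantiles of order about $1-1/t$, matches the frequentist bound of Lai and Robbins [13] in these families, and she asked whether such simple policies approximate the Bayesian solution. Her Bernoulli simulations suggest that Bayes-UCB does not. They led her to conjecture that Thompson Sampling [18] does, as do two variants of kl-UCB with exploration rates close to $\log(t/N_a(t))$ and $\log(T/N_a(t))$.

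Atsidakou et al. [1] later gave finite-time bounds of order $\log^2T$, with non-optimal constants, for confidence bound policies in Gaussian and Bernoulli models. For arbitrary priors, the available bounds on the Bayes risk are of order $\sqrt{KT}$ [5, 16]. The closest comparisons with the optimal strategy under arbitrary priors concern another criterion, the number of suboptimal draws. For that criterion Thompson Sampling is within a factor two of optimal, as shown by Guha and Munagala [8] for two arms and by Sellke and Valiant [17] in general.

To our knowledge, sharp results on (1) have so far been obtained by computing a constant from the likelihood, once in a lower bound and once in an upper bound. No such computation is available for a general prior. We show that none is needed: *the posterior quantiles of order about $1-n/T$, after $n$ observations, identify the draws that a good strategy has to make.* Every strategy with a small Bayes risk makes nearly all of these draws, and a one-line modification of Bayes-UCB makes almost no others. This yields an anytime policy whose excess Bayes risk is $O(\log T\log\log T)$, uniformly over a nonparametric class of priors (Theorem 5). Thompson Sampling does not share this property. Over the same class its worst asymptotic factor is exactly two (Theorem 11).

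Section 2 describes the class of priors and the basic tools. Section 3 presents Bayes-UCB⁺ and its analysis, and Section 4 treats Thompson Sampling. The technical lemmas are proved in the appendix.

**Notation.** We write $\lambda_a=\max_{b\ne a}\mu_b$ and $\Delta_a=\mu^*-\mu_a=(\lambda_a-\mu_a)^+$, and $a^*$ is the optimal arm. *Draw $(a,n)$* is the draw of arm $a$ made when this arm has been observed $n$ times. It takes place in the first $T$ rounds if and only if $n<N_a(T)$. Throughout, $T\ge3$ and $\ell=\log T$. The letter $C$ denotes constants that may change from line to line and depend only on $K$ and on the parameters $L$ and $c$ introduced below.

## 2 General Bayesian bandit models

### 2.1 The class of priors

**Assumption 1.** *Under $\Pi$ the distributions $\nu_1,\dots,\nu_K$ are independent. There is $L\ge1$ such that, for each $a$, the variance of $\nu_a$ is at most $L$ almost surely, $\mu_a$ has a density bounded by $L$, and $\mathbb E[\exp(\mu_a^2/L)]\le L$.*

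For rewards in $[0,1]$, this only asks for independent arms whose means have bounded densities. Examples are Beta and Dirichlet priors with parameters at least one, and the Dirichlet process with uniform base measure of mass one [6]. Gaussian rewards with a Gaussian prior are covered, and so are heavy-tailed rewards. The model need not be dominated, the prior may be singular in all other respects, and different arms may follow different models.

Under Assumption 1 there are almost surely no ties between the means. The variable $\lambda_a$ is independent of arm $a$ and has a density $p_a\le KL$. Hence, for every interval $I$ determined by $\nu_a$ and its rewards, and every $s>0$,
$$\mathbb P\big(\lambda_a\in I\mid \nu_a,(Y_{a,i})_i\big)\le KL|I|,\qquad \mathbb P(0<\Delta_a\le s)\le KLs.\tag{2}$$

### 2.2 Posterior distributions and their quantiles

Let $\pi_{a,n}$ be the conditional distribution of $\mu_a$ given $Y_{a,1},\dots,Y_{a,n}$, and let $\mathcal F_t$ be the history of the first $t$ rounds. Whether a given sequence of arms is played depends only on the rewards it reveals and on the randomization. The conditional law of $\boldsymbol\mu=(\mu_1,\dots,\mu_K)$ given $\mathcal F_t$ is therefore $\bigotimes_a\pi_{a,N_a(t)}$.

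For $0<\alpha<1$, the posterior quantile $q_{a,n}(\alpha)$ of order $1-\alpha$ is defined by
$$q_{a,n}(\alpha)\le x\iff\pi_{a,n}\big((x,\infty)\big)\le\alpha.\tag{3}$$
It is non-increasing in $\alpha$. We fix $c\ge4$ and set $\varphi(t)=t\log^c(8t)$, so that $\varphi(t)\ge16t$ for $t\ge1$.

### 2.3 Confidence intervals

The analysis needs rough confidence intervals, whose constants do not affect the leading term of our results. We use the classical median-of-means estimator (see [15], and [4] for its use in bandits).

**Lemma 2.** *Let $n\ge k\ge1$. There is an estimator $\hat m_{n,k}$, computed from $n$ i.i.d. observations, such that for every distribution with mean $\mu$ and variance at most $L$,*
$$\mathbb P\big(|\hat m_{n,k}-\mu|>8\sqrt{Lk/n}\big)\le e^{-k}.$$

Given the horizon $T$, let $n_0$ be the smallest power of two that is at least $10\ell$, and put
$$s_n=54\sqrt{L\ell}\quad(0\le n<n_0),\qquad s_n=54\sqrt{L\ell/n}\quad(n\ge n_0).$$
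This sequence is non-increasing and satisfies
$$\sum_{n=0}^Ts_n^2\le C\ell^2,\qquad\sum_{n=0}^Ts_n\le C\ell\sqrt T,\qquad\sum_{T/2<n\le T}s_n^2\le C\ell.\tag{4}$$

**Lemma 3.** *There are intervals $J_{a,n}$ of length $s_n$, determined by $Y_{a,1},\dots,Y_{a,n}$, such that $\mathbb P(\mu_a\notin J_{a,n})\le CT^{-10}$. There is also an event $\mathcal E_a$, determined by arm $a$, with $\mathbb P(\mathcal E_a^c)\le CT^{-7}$, on which*
$$\mu_a\in J_{a,n}\ \text{ and }\ q_{a,n}(\alpha)\in J_{a,n}\qquad\text{for all }0\le n\le T\text{ and }\alpha\in[1/\varphi(T),1/2].$$

Let $\mathcal E=\bigcap_a\mathcal E_a$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[T\Delta_a\mathbf 1_{\mathcal E^c}\big]\le C/T.\tag{5}$$

## 3 Bayes-UCB⁺: a Bayes optimal index policy

### 3.1 Algorithm and main result

**Definition 4.** Bayes-UCB⁺, denoted by $\mathcal B$, draws each arm once. For $t\ge K$ it selects
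$$A_{t+1}\in\operatorname*{argmax}_a\ q_{a,N_a(t)}\!\left(\frac{N_a(t)}{\varphi(t)}\right).$$

The essential difference from Bayes-UCB is the factor $N_a(t)$ in the level. It is the posterior counterpart of the exploration rates of Lai's rule [12], MOSS [2] and kl-UCB⁺ [7, 9].

For a horizon $T$, we abbreviate $q_{a,n}=q_{a,n}(n/\varphi(T))$ and define
$$D_a=\{1\le n<T:\ q_{a,n}\ge\lambda_a\},\qquad\mathcal Q(T)=\sum_{a=1}^K\mathbb E\big[\Delta_a\,|D_a|\big].\tag{6}$$
These objects involve only the prior and i.i.d. samples. They do not depend on any strategy.

**Theorem 5.** *Let $\Pi$ satisfy Assumption 1 and let $c\ge4$. The following statements hold for all $T\ge3$, with constants depending only on $K$, $L$ and $c$.*

1. *One has*
$$\mathcal R(T,\mathcal B)\le\mathcal R^*(T)+C\log T\log\log T.$$
*Moreover, $|\mathcal R^*(T)-\mathcal Q(T)|\le C\log T\log\log T$ and $\mathcal R(T,\mathcal B)\le C\log^2T$.*

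2. *With $T'=\lceil2T\log^{c+5}T\rceil$, one has $\mathcal R(T,\mathcal B)\le\mathcal R^*(T')+C$.*

3. *If $\mathcal B$ and an arbitrary strategy $\mathcal A$ are run on the same rewards $(Y_{a,s})$, then*
$$\sum_{a=1}^K\mathbb E\Big[\Delta_a\big(N_a^{\mathcal B}(T)-N_a^{\mathcal A}(T)\big)^+\Big]\le C\log T\,\log\big(2\log T+\mathcal R(T,\mathcal A)\big).$$

The second statement is useful in irregular models, where $\mathcal R^*(T)$ may grow much more slowly than $\log^2T$. In the third, the positive part is inside the expectation. It counts the draws that $\mathcal A$ saves on each realization, without deducting its losses on the others. These savings are $o(\log^2T)$ for every strategy whose Bayes risk is $T^{o(1)}$.

**Corollary 6.** *Under Assumption 1, the following hold.*

1. *The ratio $\mathcal R(T,\mathcal B)/\mathcal R^*(T)$ tends to one if $\mathcal R^*(T)/(\log T\log\log T)\to\infty$, or if $\mathcal R^*(T)\sim\kappa\log^\gamma T$ for some $\kappa,\gamma>0$.*

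2. *If $\mathcal R^*$ is bounded, so is $\mathcal R(\cdot,\mathcal B)$. Otherwise, for each $\varepsilon>0$, the set $\mathcal T_\varepsilon$ of horizons at which the ratio exceeds $1+\varepsilon$ has logarithmic density zero. More precisely, $\sum_{T\in\mathcal T_\varepsilon,\,T\le N}1/T=O((\log\log N)^2)$.*

3. *Let $\Pi'$ be a prior, possibly with dependent arms, such that $d\Pi'/d\Pi$ is bounded away from zero and infinity. Under $\Pi'$, the policy $\mathcal B$ computed from $\Pi$ is within $O(\log T\log\log T)$ of the minimal Bayes risk.*

### 3.2 Quantiles and stopping times

The proof rests on three lemmas. The first bounds the probability and the size of an underestimation of a mean by its quantiles.

**Lemma 7.** *Let $T/\varphi(T)\le\varepsilon\le1/2$ and $Z_b=\min_{1\le n\le T}q_{b,n}(\varepsilon n/T)$. For all $x\in\mathbb R$,*
$$\mathbb P(Z_b\le x<\mu_b)\le\frac{C\varepsilon\ell}{\sqrt T},\qquad\mathbb E\big[(\mu_b-x)\mathbf 1_{(Z_b\le x<\mu_b)}\mathbf 1_{\mathcal E_b}\big]\le\frac{C\varepsilon\ell^2}{T}.$$

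For the other two lemmas, fix an arm $a$ and a strategy. Let $\mathcal G_n$ be generated by $Y_{a,1},\dots,Y_{a,n}$, by the distributions and all the rewards of the other arms, and by the randomization. Then $\lambda_a$ is $\mathcal G_0$-measurable, and the law of $\mu_a$ given $\mathcal G_n$ is $\pi_{a,n}$.

Each $N_a(t)$ is a stopping time for $(\mathcal G_n)$. Indeed, $\mathcal G_n$ suffices to run the strategy until round $t$ ends or reward number $n+1$ of arm $a$ is requested. When $a$ is optimal, every draw of another arm costs at least $\mu_a-\lambda_a$, so
$$\mathbb E\big[(\mu_a-\lambda_a)^+(t-N_a(t))\big]\le\mathcal R(t,\mathcal A).\tag{7}$$

The next lemma says that a rule which skips the draws of $D_a$ must sometimes abandon an optimal arm.

**Lemma 8.** *For every stopping time $\tau$ of $(\mathcal G_n)$, possibly infinite, and every $m<T$,*
$$\mathbb E\big[\Delta_a\,\#\{n\in D_a:\tau\le n\le m\}\big]\le C+CT\ell^{c+3}\,\mathbb E\big[(\mu_a-\lambda_a)^+\mathbf 1_{(\tau\le m)}\big].$$

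To remove the factor $\ell^{c+3}$, we prolong the stopping time by a test on fresh observations. This device comes from the study of asymptotically Bayes sequential tests by Kiefer and Sacks [11] and Lorden [14].

**Lemma 9.** *Let $N$ be a bounded stopping time of $(\mathcal G_n)$ and let $k\ge1$ be an integer. There is $M\in\mathbb N\cup\{\infty\}$ such that $N+M$ is a stopping time,*
$$\mathbb E[\Delta_a\min(M,T)]\le Ck\ell,\qquad\text{and}\qquad\mathbb P(M\le T\mid\mathcal G_N,\nu_a)\le3\ell e^{-k}\ \text{ on }(\mu_a>\lambda_a).$$

### 3.3 Finite-time analysis

We now prove Theorem 5.

**Step 1: Bayes-UCB⁺ makes few draws outside the sets $D_a$.** We show that
$$\sum_a\mathbb E\big[\Delta_a\,\#\{n<N^{\mathcal B}_a(T):n\notin D_a\}\big]\le C.\tag{8}$$
The first $K$ rounds contribute at most $C$. Group the remaining rounds $t+1$ into blocks $2^j\le t<T_j$, where $j\ge1$, $2^j<T$ and $T_j=\min(2^{j+1},T)$. Within block $j$, we use $s_n$, $\mathcal E$ and $Z_b$ for the horizon $T_j$, with
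$$\varepsilon=\varepsilon_j=T_j/\varphi(2^j)\le Cj^{-c}.$$
This value lies in the range allowed by Lemma 7.

Suppose that a draw $(a,n)$ with $n\notin D_a$ is made in block $j$, and that the optimal arm is $b\ne a$. Put $x_{a,n}=q_{a,n}(n/\varphi(T_j))$. By monotonicity of the quantiles, the index of $b$ is at least $Z_b$, the index of $a$ is at most $x_{a,n}$, and $x_{a,n}\le q_{a,n}<\mu_b$. Since $a$ is selected,
$$Z_b\le x_{a,n}<\mu_b.$$
On $\mathcal E$ we also have $\Delta_a\le(\mu_b-x_{a,n})+s_n$.

Each draw $(a,n)$ occurs at most once, and $x_{a,n}$ is independent of arm $b$. We may thus apply Lemma 7 conditionally on $x_{a,n}$. With (4) and (5), the contribution of block $j$ is at most
$$\frac C{T_j}+C\sum_{n=1}^{T_j}\left(\frac{\varepsilon_j\log^2T_j}{T_j}+s_n\frac{\varepsilon_j\log T_j}{\sqrt{T_j}}\right)\le C2^{-j}+Cj^{2-c}.$$
This is summable because $c\ge4$, which proves (8).

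**Step 2: a strategy with a small risk makes most draws of the sets $D_a$.** Let $\mathcal A$ be any strategy and write $R=\mathcal R(T,\mathcal A)$. We show that
$$\sum_a\mathbb E\big[\Delta_a\,\#\{n\in D_a:n\ge N^{\mathcal A}_a(T)\}\big]\le C\ell\log(2\ell+R).\tag{9}$$
Fix $a$, and apply Lemma 9 with $N=N_a^{\mathcal A}(T)$ and $k=\lceil(c+5)\log(2\ell+R)\rceil$. Then
$$\#\{n\in D_a:n\ge N\}\le\min(M,T)+\#\{n\in D_a:N+M\le n\le T/2\}+\#\{n\in D_a:n>T/2\}.$$
Multiply by $\Delta_a$ and take expectations. The first term gives at most $Ck\ell$.

For the second term, Lemma 9 and (7) yield
$$\mathbb E\big[(\mu_a-\lambda_a)^+\mathbf 1_{(N+M\le T/2)}\big]\le3\ell e^{-k}\,\mathbb E\big[(\mu_a-\lambda_a)^+\mathbf 1_{(N\le T/2)}\big]\le6\ell e^{-k}R/T.$$
By Lemma 8, this term gives at most $C+C\ell^{c+4}e^{-k}R\le C$.

For the third term, observe that
$$\Delta_a\le s_n\quad\text{on }\mathcal E_a\cap(n\in D_a).\tag{10}$$
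By (2), (4) and (5), it gives at most $C+C\sum_{T/2<n\le T}s_n^2\le C\ell$. This proves (9).

**Step 3: conclusion.** An integer $n$ with $N_a^{\mathcal A}(T)\le n<N_a^{\mathcal B}(T)$ is counted in (8) if $n\notin D_a$, and in (9) otherwise. This gives statement 3.

By (8), and then by (10), (2), (4) and (5),
$$\mathcal R^*(T)\le\mathcal R(T,\mathcal B)\le\mathcal Q(T)+C\le C\ell^2.\tag{11}$$
For every $N$ we have $|D_a|\le N+\#\{n\in D_a:n\ge N\}$. Thus (9) gives $\mathcal Q(T)\le R+C\ell\log(2\ell+R)$. Letting $R$ decrease to $\mathcal R^*(T)\le C\ell^2$, we obtain $\mathcal Q(T)\le\mathcal R^*(T)+C\ell\log\ell$. Together with (11), this is statement 1.

Finally, apply Lemma 8 with $\tau=N_a^{\mathcal A}(T')$ and $m=T-1$, and use (7) at $t=T'$. We get
$$\mathcal Q(T)\le\mathcal R(T',\mathcal A)+C+C\ell^{c+3}\frac{T}{T'-T}\mathcal R(T',\mathcal A).$$
Here $T'-T\ge T\ell^{c+5}$, and $\mathcal R^*(T')\le C\ell^2$ by (11) at horizon $T'$. Taking the infimum over $\mathcal A$ gives $\mathcal Q(T)\le\mathcal R^*(T')+C$, and statement 2 follows from (11). ∎

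### 3.4 The leading term of the Bayes risk

Formula (6) can be simplified, because the density of $\lambda_a$ is nearly constant on short intervals. Put $d_{a,n}=\min\{(q_{a,n}-\mu_a)^+,s_n\}$. The truncation has no effect on $\mathcal E_a$. From now on, $\sum_{a,n}$ denotes the sum over all arms and over $n_0\le n<T$.

**Lemma 10.** *Let $\mathcal W(T)=\sum_{a,n}\mathbb E[p_a(\mu_a)d_{a,n}^2]$. For a fixed prior satisfying Assumption 1,*
$$\mathcal R^*(T)=\tfrac12\mathcal W(T)+o(\ell^2).$$
*Moreover, for every $\gamma\in[0,1]$,*
$$\sum_{a,n}\mathbb E\big[d_{a,n}\mathbf 1_{(\gamma d_{a,n}<\lambda_a-\mu_a\le d_{a,n})}\big]=(1-\gamma)\mathcal W(T)+o(\ell^2).$$

As an illustration, take Gaussian rewards of variance one with standard Gaussian priors, and let $\Gamma=\sum_a\mathbb E[p_a(\mu_a)]$. Then $q_{a,n}-\mu_a=(z_n+X_{a,n})/\sqrt{n+1}$, where $X_{a,n}$ is standard Gaussian and $z_n^2=2\log(T/n)+O(\log\ell)$. Since $\sum_{n_0\le n<T}2\log(T/n)/n\sim\ell^2$, Lemma 10 gives $\mathcal R^*(T)\sim\frac\Gamma2\log^2T$. This is Lai's constant, as written in [9, Theorem 10].

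The same example shows that the factor $N_a(t)$ in Definition 4 is needed. Consider the policy with level $1/\varphi(t)$, and let $T$ be large. At some round in the second half of the horizon, it selects an arm already drawn $T/(4K)$ times. On $\mathcal E$, all indices at that round are at most $\mu^*+C\sqrt{\ell/T}$. By the law of the iterated logarithm, on an event determined by arm $a$ whose probability tends to one, the posterior mean of $a$ stays above $\mu_a-\ell^{1/4}/\sqrt{n+1}$ for all $n\le T$. On both events,
$$N_a(T)+1\ge\frac{(2-o(1))\ell}{(\Delta_a+C\sqrt{\ell/T})^2}.$$
Multiplying by $\Delta_a$ and integrating over $\lambda_a$ gives a Bayes risk of at least $(\Gamma-o(1))\log^2T$, which is twice the minimum.

## 4 Posterior samples: the Bayes risk of Thompson Sampling

### 4.1 Algorithm and main result

At round $t+1$, Thompson Sampling (TS) draws a vector $\tilde{\boldsymbol\mu}(t)$ from $\bigotimes_a\pi_{a,N_a(t)}$ and selects the arm with the largest coordinate.

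**Theorem 11.**

1. *For every prior satisfying Assumption 1, $\mathcal R(T,\mathrm{TS})\le C\log^2T$ for all $T\ge3$, and*
$$\mathcal R(T,\mathrm{TS})\le2\,\mathcal R^*(T)+o(\log^2T).$$

2. *For every $K\ge2$ and $\varepsilon>0$, there is a prior satisfying Assumption 1, with identically distributed arms and rewards in $[0,2]$, such that*
$$\liminf_{T\to\infty}\frac{\mathcal R^*(T)}{\log^2T}>0\qquad\text{and}\qquad\liminf_{T\to\infty}\frac{\mathcal R(T,\mathrm{TS})}{\mathcal R^*(T)}\ge2-\varepsilon.$$

Under the prior of statement 2, the corresponding ratio for Bayes-UCB⁺ tends to one by Corollary 6. That prior is not a smooth prior on an exponential family, so it does not contradict the conjecture of [9]. In the proof we use the earlier notation with $c=4$.

### 4.2 A symmetric form of the Bayes risk

Given $\mathcal F_t$, the vectors $\boldsymbol\mu$ and $\tilde{\boldsymbol\mu}(t)$ are independent and have the same law. This is the starting point of the analysis of Russo and Van Roy [16], and an exchange argument between two copies of the model is also central in [17]. We use it to charge every error to the less observed of the two arms involved.

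Write $a\prec_tb$ if $(N_a(t),a)$ is lexicographically smaller than $(N_b(t),b)$. The draw made at round $t+1$ is *charged* if $A_{t+1}\prec_ta^*$. With $A=A_{t+1}$, put
$$G_t=(\mu_{a^*}-\mu_A)+\big(\tilde\mu_A(t)-\tilde\mu_{a^*}(t)\big)=\big(\tilde\mu_A(t)-\mu_A\big)+\big(\mu_{a^*}-\tilde\mu_{a^*}(t)\big).\tag{12}$$
Both terms of the first expression are nonnegative.

**Lemma 12.** $\displaystyle\mathcal R(T,\mathrm{TS})=\sum_{t<T}\mathbb E\big[G_t\mathbf 1_{(A_{t+1}\prec_ta^*)}\big]$.

*Proof.* Exchanging $\boldsymbol\mu$ and $\tilde{\boldsymbol\mu}(t)$ exchanges $a^*$ and $A$, and leaves $\prec_t$ unchanged. Therefore
$$\mathbb E\big[(\mu_{a^*}-\mu_A)\mathbf 1_{(a^*\prec_tA)}\big]=\mathbb E\big[(\tilde\mu_A(t)-\tilde\mu_{a^*}(t))\mathbf 1_{(A\prec_ta^*)}\big].$$
Add $\mathbb E[(\mu_{a^*}-\mu_A)\mathbf 1_{(A\prec_ta^*)}]$ to both sides and sum over $t$. ∎

Let $\tilde{\mathcal E}$ be the event that $\mathcal E$ holds and that $\tilde\mu_a(t)\in J_{a,N_a(t)}$ for all $a$ and all $t<T$. By the same symmetry,
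$$\mathbb P(\tilde\mu_a(t)\notin J_{a,N_a(t)})=\mathbb P(\mu_a\notin J_{a,N_a(t)})\le CT^{-9}.$$
Hence $\mathbb P(\tilde{\mathcal E}^c)\le CT^{-7}$. Since $\mathbb E[G_t^2]\le C$, this event contributes at most $C$ to the sum in Lemma 12. On $\tilde{\mathcal E}$, (12) shows that a charged draw $(a,n)$ satisfies
$$0<\Delta_a\le G_t\le2s_n.\tag{13}$$
By (2) and (4),
$$\mathcal R(T,\mathrm{TS})\le C+\sum_a\sum_{n<T}2s_n\,\mathbb P(0<\Delta_a\le2s_n)\le C\ell^2,\tag{14}$$
which is the first claim of Theorem 11.

Let $h=\lceil\sqrt\ell\rceil\ge2$. A draw $(a,n)$ of a suboptimal arm, with $n\ge n_0$, made at a round $t+1\le T$, is called *premature* if $N_{a^*}(t)<hn$ and *mature* otherwise. A mature draw is charged, and on $\tilde{\mathcal E}$ it satisfies
$$|\tilde\mu_{a^*}(t)-\mu^*|\le\eta_n,\qquad\text{where }\eta_n=s_n/\sqrt h.\tag{15}$$
By (4), $\sum_{a,n}s_n\eta_n=o(\ell^2)$. Premature draws are also negligible.

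**Lemma 13.** $\sum_{a,n}s_n\,\mathbb P(\text{draw }(a,n)\text{ is premature})=o(\ell^2)$.

### 4.3 The upper bound

We bound the sum in Lemma 12 on $\tilde{\mathcal E}$, using (13) and distinguishing four kinds of charged draws $(a,n)$.

Draws with $n<n_0$ contribute at most $2Kn_0s_0=O(\ell^{3/2})$. Premature draws contribute $o(\ell^2)$ by Lemma 13.

Next consider draws with $n\ge n_0$ and $\tilde\mu_a(t)>q_{a,n}$. Given $\mathcal F_t$ and $\boldsymbol\mu$, this inequality has probability at most $n/\varphi(T)$, where $n=N_a(t)$. Since $(s_m)$ is non-increasing,
$$ns_n\mathbf 1_{(0<\Delta_a\le2s_n)}\le\sum_{m=1}^Ts_m\mathbf 1_{(0<\Delta_a\le2s_m)}.$$
Summing over $t<T$ and using (2), these draws contribute at most $C\frac T{\varphi(T)}\sum_{m\le T}s_m^2\le C$.

The remaining draws are mature and satisfy $\tilde\mu_a(t)\le q_{a,n}$. By (12) and (15), they satisfy $0<\lambda_a-\mu_a\le G_t\le d_{a,n}+\eta_n$. By (2) and Lemma 10, they contribute at most
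$$\sum_{a,n}\mathbb E\big[d_{a,n}\mathbf 1_{(0<\lambda_a-\mu_a\le d_{a,n})}\big]+C\sum_{a,n}s_n\eta_n=\mathcal W(T)+o(\ell^2)=2\mathcal R^*(T)+o(\ell^2).$$
This proves statement 1. ∎

### 4.4 Priors for which the factor two is approached

A mature draw is charged about $\tilde\mu_a(t)-\mu_a$, whereas it costs only $\lambda_a-\mu_a$ in $\mathcal Q(T)$. The two differ when the posterior has a hole just above $\lambda_a$. We build a prior with holes at all scales.

Fix $0<r\le1/4$. For each arm independently, let $V$ be uniform on $[0,1)$ and let $\xi_1,\xi_2,\dots$ be independent fair bits, independent of $V$. Put
$$\theta=\frac14+\sum_{j\ge1}\xi_jr^j\in\Big[\frac14,\frac7{12}\Big].$$
The reward is $V+1$ with probability $\theta$ and $V$ otherwise. The mean $V+\theta$ has a density bounded by one, so Assumption 1 holds. Let $\mathcal S$ be the compact set of possible values of $\theta$. The first reward reveals $V$. For $n\ge1$, the true mean, the posterior samples and the posterior quantiles therefore all belong to $V+\mathcal S$.

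**Lemma 14.** *Between any two points $x<y$ of $\mathcal S$ there is an open interval of length at least $(1-2r)(y-x)$ that does not meet $\mathcal S$. Moreover, $\liminf_T\mathcal W(T)/\ell^2>0$.*

For $n_0\le n<T$, consider the event
$$H_{a,n}=\big(2rd_{a,n}+\eta_n<\lambda_a-\mu_a\le d_{a,n}\big).$$
On $\tilde{\mathcal E}\cap H_{a,n}$, arm $a$ is suboptimal, $n\in D_a$, and $d_{a,n}=q_{a,n}-\mu_a\le\Delta_a/(2r)$.

Suppose in addition that draw $(a,n)$ is made at a round $t+1\le T$ and is mature. By (15),
$$\tilde\mu_a(t)\ge\tilde\mu_{a^*}(t)\ge\lambda_a-\eta_n>\mu_a+2rd_{a,n}.$$
The sample thus lies beyond the left end of the hole that Lemma 14 provides between $\mu_a$ and $q_{a,n}$. It must reach the right end, so $\tilde\mu_a(t)-\mu_a\ge(1-2r)d_{a,n}$. By (12), $G_t\ge(1-2r)d_{a,n}-\eta_n$.

We keep only these draws in Lemma 12. Accounting for $\tilde{\mathcal E}^c$, for premature draws and for draws that are not made, we obtain
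$$\begin{aligned}\mathcal R(T,\mathrm{TS})\ge{}&(1-2r)\sum_{a,n}\mathbb E[d_{a,n}\mathbf 1_{H_{a,n}}]-\sum_{a,n}\eta_n\mathbb P(H_{a,n})-C\\&-\sum_{a,n}s_n\mathbb P(\text{draw }(a,n)\text{ is premature})\\&-\frac1{2r}\sum_a\mathbb E\big[\Delta_a\,\#\{n\in D_a:n\ge N_a(T)\}\big].\end{aligned}$$
The second sum is $o(\ell^2)$ because $\mathbb P(H_{a,n})\le Cs_n$. The third is $o(\ell^2)$ by Lemma 13, and the fourth is $O(\ell\log\ell)$ by (9) and (14).

By (2), removing $\eta_n$ from the definition of $H_{a,n}$ changes the first sum by at most $C\sum_{a,n}s_n\eta_n=o(\ell^2)$. Lemma 10 with $\gamma=2r$ then gives
$$\mathcal R(T,\mathrm{TS})\ge(1-2r)^2\mathcal W(T)-o(\ell^2)=2(1-2r)^2\mathcal R^*(T)-o(\ell^2).$$
By Lemmas 10 and 14, $\liminf_T\mathcal R^*(T)/\ell^2>0$. Taking $r$ small proves statement 2. ∎

## 5 Conclusion

Posterior quantiles at a level proportional to $N_a(t)/t$, up to a logarithmic factor, solve the Bayesian bandit problem to within $O(\log T\log\log T)$ for every prior satisfying Assumption 1. The exploration rate suggested by Lai's work is thus not specific to exponential families. In the same generality, replacing quantiles by samples can double the leading term of the Bayes risk, and can do no worse.

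We have not shown that the error term $\log T\log\log T$ is necessary for policies that ignore the horizon. Our constants depend on $K$. Priors with unbounded variances, such as the Gamma prior for Poisson rewards, are not covered.

## Appendix A. Confidence intervals

### A.1 Proof of Lemma 2

Form $k$ disjoint groups of $\lfloor n/k\rfloor\ge n/(2k)$ observations, and let $\hat m_{n,k}$ be a median of the group means. By Chebyshev's inequality, each group mean deviates from $\mu$ by more than $8\sqrt{Lk/n}$ with probability at most $1/32$. If the median deviates by that much, so do at least $k/2$ groups. This has probability at most $2^k32^{-k/2}\le e^{-k}$. ∎

### A.2 Proof of Lemma 3

For $n<n_0$, let $J_{a,n}$ be the closed interval of length $s_n$ centered at zero. Markov's inequality gives $\mathbb P(\mu_a^2>10L\ell)\le LT^{-10}$. For $n\ge n_0$, center it at the estimator of Lemma 2 with $k=\lceil10\ell\rceil\le11\ell$. Since $8\sqrt{11}<27$, it misses $\mu_a$ with probability at most $T^{-10}$.

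Let $\mathcal E_a$ be the event that $\mu_a\in J_{a,n}$ and $\pi_{a,n}(J_{a,n}^c)<1/\varphi(T)$ for all $0\le n\le T$. As $\mathbb E[\pi_{a,n}(J_{a,n}^c)]=\mathbb P(\mu_a\notin J_{a,n})$, Markov's inequality gives
$$\mathbb P(\mathcal E_a^c)\le(T+1)(1+\varphi(T))LT^{-10}\le CT^{-7}.$$
On $\mathcal E_a$, the posterior mass to the right of $J_{a,n}$ is less than $1/\varphi(T)$, and the mass of $J_{a,n}$ exceeds $1/2$. By (3), $q_{a,n}(\alpha)\in J_{a,n}$ for all $\alpha\in[1/\varphi(T),1/2]$. ∎

## Appendix B. Analysis of Bayes-UCB⁺

### B.1 Proof of Lemma 7

Let $\tau$ be the first $n\in\{1,\dots,T\}$ with $q_{b,n}(\varepsilon n/T)\le x$, and let $\tau=\infty$ if there is none. Then $(Z_b\le x)=(\tau\le T)$. By (3),
$$\mathbb P(\tau=n,\ \mu_b>x)\le\frac{\varepsilon n}T\,\mathbb P(\tau=n).$$
On $\mathcal E_b\cap(\tau=n)$ we have $\mu_b\le x+s_n$. If $n\ge2$, the preceding quantile exceeds $x$, so we also have $\mu_b>x-s_{n-1}$. Hence, for $2\le m\le T$,
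$$\mathbb P(m\le\tau\le T)\le\mathbb P(|\mu_b-x|\le s_{m-1})+\mathbb P(\mathcal E_b^c)\le Cs_{m-1}.$$
The final bound also holds for $m=1$, because $s_0\ge1$.

Let $(v_n)$ be nonnegative and non-increasing, so that $nv_n\le\sum_{m=1}^nv_m$. Then
$$\sum_{n=1}^Tv_n\,\mathbb P(\tau=n,\ \mu_b>x)\le\frac\varepsilon T\sum_{m=1}^Tv_m\,\mathbb P(m\le\tau\le T)\le\frac{C\varepsilon}T\sum_{m=1}^Tv_ms_{m-1}.$$
By (4), the choice $v_n=1$ gives the first bound of the lemma. The choice $v_n=s_n$ gives the second, since $\mu_b-x\le s_n$ on $\mathcal E_b\cap(\tau=n)$. ∎

### B.2 Proof of Lemma 8

By (5) and (10), the left side is at most $C+\sum_{1\le n\le m}s_n\,\mathbb P(\tau\le n,\ \lambda_a\le q_{a,n})$. Put $\delta_n=s_n/\ell^2$. By (2) and (4),
$$\sum_{1\le n<T}s_n\,\mathbb P(q_{a,n}-\delta_n\le\lambda_a\le q_{a,n})\le C.$$
It remains to consider the event $F_n=(\tau\le n,\ \lambda_a+\delta_n<q_{a,n})$, which belongs to $\mathcal G_n$. On $F_n$, (3) gives
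$$\mathbb E[(\mu_a-\lambda_a)^+\mid\mathcal G_n]\ge\delta_n\,\pi_{a,n}\big((\lambda_a+\delta_n,\infty)\big)\ge\frac{n\delta_n}{\varphi(T)}.$$
Consequently, for $n\le m$,
$$s_n\mathbb P(F_n)\le\frac{\ell^2\varphi(T)}n\,\mathbb E\big[(\mu_a-\lambda_a)^+\mathbf 1_{(\tau\le m)}\big].$$
Summing over $n$ and using $\varphi(T)\le CT\ell^c$ completes the proof. ∎

### B.3 Proof of Lemma 9

Given $\mathcal G_N$ and $\nu_a$, the rewards $Y_{a,N+1},Y_{a,N+2},\dots$ are i.i.d. with law $\nu_a$. Split them into consecutive batches of sizes $2^jk$, $j\ge0$. On batch $j$, compute the estimator of Lemma 2 with $k$ groups. Its error exceeds $e_j=8\sqrt{L2^{-j}}$ with conditional probability at most $e^{-k}$, independently across batches.

Stop after the first batch $j$ whose estimate is smaller than $\lambda_a-e_j$, and let $M$ be the number of rewards used. Since $\lambda_a$ is $\mathcal G_0$-measurable, $N+M$ is a stopping time.

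If $\mu_a>\lambda_a$, stopping after batch $j$ requires an error larger than $e_j$. At most $1+\log_2T\le3\ell$ batches fit within $T$ rewards. This gives the second claim.

If $\Delta_a>0$, let $j_0$ be the first $j$ with $2e_j<\Delta_a$, so that $2^{j_0}\le C(1+\Delta_a^{-2})$. Continuing after a batch $j\ge j_0$ requires an error larger than $e_j$. Batch $j_0+i$ is therefore used with conditional probability at most $e^{-i}$, and
$$\mathbb E[M\mid\mathcal G_N,\nu_a]\le2^{j_0}k\Big(1+\sum_{i\ge0}(2/e)^i\Big)\le Ck(1+\Delta_a^{-2}).$$
We separate the cases $\Delta_a\le1/T$, $1/T<\Delta_a\le1$ and $\Delta_a>1$. Using (2) in the second case,
$$\mathbb E[\Delta_a\min(M,T)]\le1+Ck\int_{1/T}^1\frac{dy}y+Ck\,\mathbb E[\Delta_a]\le Ck\ell.\qquad∎$$

### B.4 Proof of Corollary 6

The first claim follows from statements 1 and 2 of Theorem 5, since $\log T'\sim\log T$. The bounded case of the second claim follows from statement 2.

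Suppose now that the non-decreasing function $\mathcal R^*$ is unbounded. Choose an integer $i=O(\log\log N)$ such that $T'\le2^{i-1}T$ for all $3\le T\le N$. If $\mathcal T_\varepsilon$ contains some $T\le N$ in $[2^j,2^{j+1})$, and $j$ exceeds a threshold that does not depend on $N$, then statement 2 gives
$$\mathcal R^*(2^{j+i})\ge(1+\varepsilon/2)\,\mathcal R^*(2^j),\qquad\mathcal R^*(2^j)\ge1.$$
Since $\mathcal R^*(2^iN)\le C\log^2N$, this happens for $O(\log\log N)$ values of $j$ in each residue class modulo $i$. Each dyadic block contributes at most one to $\sum1/T$, which proves the second claim.

For the third claim, let $1/B\le d\Pi'/d\Pi\le B$, and write $\mathcal R'$ for the Bayes risk under $\Pi'$. The integrand in statement 3 of Theorem 5 is nonnegative, so for every $\mathcal A$,
$$\mathcal R'(T,\mathcal B)\le\mathcal R'(T,\mathcal A)+BC\ell\log\big(2\ell+B\,\mathcal R'(T,\mathcal A)\big).$$
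The claim follows because $\inf_{\mathcal A}\mathcal R'(T,\mathcal A)\le BC\ell^2$. ∎

### B.5 Proof of Lemma 10

Let $\omega(s)=\max_a\sup_{0\le y\le s}\|p_a(\cdot+y)-p_a\|_{L^1}$. Then $\omega\le2$, and $\omega(s)\to0$ as $s\to0$ by continuity of translations in $L^1$.

Let $\psi$ be a random function, determined by arm $a$, that is supported in $[0,s_n]$ and bounded by $s_n$. By independence, $\mathbb E[\psi(\lambda_a-\mu_a)]=\mathbb E\int\psi(y)p_a(\mu_a+y)\,dy$. Since the density of $\mu_a$ is at most $L$,
$$\Big|\mathbb E[\psi(\lambda_a-\mu_a)]-\mathbb E\Big[p_a(\mu_a)\int\psi(y)\,dy\Big]\Big|\le Ls_n^2\,\omega(s_n).\tag{16}$$
These errors sum to $o(\ell^2)$. Indeed, the terms with $n_0\le n\le\ell^2$ contribute $O(\ell\log\ell)$, and $s_n\le C\ell^{-1/2}$ for the others.

The choice $\psi(y)=d_{a,n}\mathbf 1_{(\gamma d_{a,n}<y\le d_{a,n})}$ in (16) gives the second claim. For the first, the terms $n<n_0$ contribute $O(\ell)$ to $\mathcal Q(T)$. Thus, by (5),
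$$\mathcal Q(T)=\sum_{a,n}\mathbb E\big[(\lambda_a-\mu_a)\mathbf 1_{(0<\lambda_a-\mu_a\le d_{a,n})}\big]+O(\ell).$$
The choice $\psi(y)=y\mathbf 1_{(0<y\le d_{a,n})}$ gives $\mathcal Q(T)=\frac12\mathcal W(T)+o(\ell^2)$. Theorem 5 allows us to replace $\mathcal Q(T)$ by $\mathcal R^*(T)$. ∎

## Appendix C. Analysis of Thompson Sampling

### C.1 Proof of Lemma 13

We first show that, for $1\le u\le T$,
$$\mathbb E[u-N_{a^*}(u)]\le C\big(\ell+\sqrt{u\log(2\ell)}\big).\tag{17}$$
By the exchange used in Lemma 12, the left side is twice the expected number of charged draws in the first $u$ rounds. Draws $(a,n)$ with $n<n_0$, together with the event $\tilde{\mathcal E}^c$, contribute at most $C\ell$.

Let $m$ range over the powers of two in $[n_0,u]$, and put
$$k_m=\lceil\log(2\ell u/m)\rceil\le m,\qquad w_m=8\sqrt{Lk_m/m}.$$
Let $\hat m_{a,m}$ be the estimator of Lemma 2, with $k_m$ groups, computed from the first $m$ rewards of arm $a$. For $a\ne b$ and $\boldsymbol x\in\mathbb R^K$, define the event
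$$B_{a,b,m}(\boldsymbol x)=\Big(|x_a-x_b|\le2s_m,\ \max\{|x_a-\hat m_{a,m}|,\,|x_b-\hat m_{b,m}|\}>w_m\Big).$$
Conditioning on the distributions of the arms gives
$$\mathbb P(B_{a,b,m}(\boldsymbol\mu))\le2e^{-k_m}\,\mathbb P(|\mu_a-\mu_b|\le2s_m)\le\frac{Cms_m}{\ell u}.$$
On the event $(N_a(t)\ge m,\ N_b(t)\ge m)$, both estimators are determined by $\mathcal F_t$. By symmetry, the same bound therefore holds for the probability of the intersection of this event with $B_{a,b,m}(\tilde{\boldsymbol\mu}(t))$.

On $\tilde{\mathcal E}$, consider a charged draw $(a,n)$ made at round $t+1$, with $m\le n<2m$ and $b=a^*$. Both arms have at least $m$ observations. By (12) and (13), both $\mu_b-\mu_a$ and $\tilde\mu_a(t)-\tilde\mu_b(t)$ lie in $[0,2s_m]$. Unless $B_{a,b,m}(\boldsymbol\mu)$ or $B_{a,b,m}(\tilde{\boldsymbol\mu}(t))$ holds, it follows that $0<\Delta_a\le G_t\le4w_m$.

For given $a$ and $m$ there are at most $m$ such draws. The expected number of charged draws under consideration is thus at most
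$$C\sum_m\Big(mw_m+u\,\frac{ms_m}{\ell u}\Big)\le C\sum_m\sqrt{mk_m}\le C\sqrt{u\log(2\ell)},$$
where the last step uses that $m$ runs over powers of two. This proves (17).

Now suppose that draw $(a,n)$ is premature and is made at round $t+1$. Put $u=\min(T,2hn)$. If $t\le u$, then $N_a(u)\ge n$. If $t>u$, then $u=2hn$ and $N_{a^*}(u)<hn$. In both cases $u-N_{a^*}(u)\ge n$. By Markov's inequality and (17), the sum in Lemma 13 is at most
$$C\sum_{n_0\le n<T}\sqrt{\frac\ell n}\left(\frac\ell n+\sqrt{\frac{h\log(2\ell)}n}\right)\le C\ell^{7/4}\sqrt{\log(2\ell)}=o(\ell^2).\qquad∎$$

### C.2 Proof of Lemma 14

Since $r<1/2$, the order on $\mathcal S$ is the lexicographic order on the digits. Let $j$ be the first digit at which $x<y$ differ, let $z=\frac14+\sum_{i<j}\xi_ir^i$ be the value of their common prefix, and put $\rho=r^{j+1}/(1-r)$. Then
$$x\in[z,z+\rho],\qquad y\in[z+r^j,z+r^j+\rho],$$
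and $(z+\rho,z+r^j)$ does not meet $\mathcal S$. The first claim follows from $(r^j-\rho)/(r^j+\rho)=1-2r$.

For the second claim, note that each mean has density one on $(7/12,5/4)$. Hence $p_a\ge6^{2-K}$ on $[3/4,1]$.

Let $T$ be large and $T^{1/4}\le n\le T^{1/2}$. Let $j$ be the smallest integer with $r^j\le\frac1{16}\sqrt{\ell/n}$, so that $r^j>\frac r{16}\sqrt{\ell/n}$. Let $\hat\theta_n$ be the fraction of the first $n$ rewards of arm $a$ that equal $V+1$, and consider the event
$$F=\big(\xi_j=0,\ |\hat\theta_n-\theta|\le r^j,\ \mu_a\in[3/4,1]\big).$$
The variable $V$ is independent of $(\theta,\hat\theta_n)$. Chebyshev's inequality therefore gives $\mathbb P(F)\ge\frac14(\frac12-o(1))$, uniformly in $n$.

On $F$, let $\mathcal S'$ be the set of points of $\mathcal S$ that share the first $j-1$ digits of $\theta$ and whose $j$-th digit is one. Its prior mass is $2^{-j}\ge r^{j/2}\ge n^{-1/4}\ge T^{-1/8}$. Every $\theta'\in\mathcal S'$ satisfies $\frac23r^j\le\theta'-\theta\le\frac43r^j$. With $\mathrm{kl}$ the Bernoulli Kullback–Leibler divergence,
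$$n\,\mathrm{kl}(\hat\theta_n,\theta')\le\frac{n(\hat\theta_n-\theta')^2}{\theta'(1-\theta')}\le30\,nr^{2j}\le\ell/8.$$

As in [9, Lemma 1], the posterior of $\theta$ has a density with respect to its prior that is proportional to $e^{-n\,\mathrm{kl}(\hat\theta_n,\cdot)}$, and the normalizing constant is at most one. The posterior mass of $\mathcal S'$ is therefore at least $T^{-1/4}>n/\varphi(T)$. By (3), $q_{a,n}-\mu_a\ge\frac23r^j$. Since $r^j\le s_n$, we get $d_{a,n}\ge\frac23r^j$ on $F$.

It follows that $\mathbb E[p_a(\mu_a)d_{a,n}^2]\ge\kappa\ell/n$ for some $\kappa>0$ depending only on $r$ and $K$. Summing over $T^{1/4}\le n\le T^{1/2}$ gives $\liminf_T\mathcal W(T)/\ell^2\ge\kappa/4$. ∎
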